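# Realized Equity in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Xu model the equitable distribution of scarce supplies as online bipartite matching with known Poisson arrival rates and overlapping demographic groups. Their guarantees concern expected counts. In a single run with $\lambda$ expected requesters, a group can miss its target by order $\sqrt\lambda$ people. We show that this dependence on $\lambda$ can be removed, for every graph and all capacities.

Let $\gamma$ be the factorization norm of the group-membership matrix; it is at most $\sqrt d$ if everyone belongs to at most $d$ groups. We give a $(1-1/e-\varepsilon)$-competitive policy under which, at every time, each group's count is within $O(\gamma/\varepsilon)$ of its planned share in root mean square. Both the ratio $1-1/e$ and the dependence on $\gamma$ are optimal for this requirement. If only final counts matter, we use a theorem of Feldman and Molina to obtain ratio $0.7004-\varepsilon$ with deviation $O(\gamma/\varepsilon^4)$. No policy attains $0.7014$ even in expectation. We do not bound running times.

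## 1 Introduction

A public agency that distributes vaccines or emergency aid runs its policy once, and it is judged by the people it actually serves. Xu and Xu (2022) introduced *Equity Promotion in Online Resource Allocation* (EPORA), in which each demographic group has a preset target share. They measure equity through ratios of expected counts, and they close by asking about a gap based on absolute differences.

We study that gap on the realized allocation. Their sampling policy has a realized gap of order $\sqrt\lambda$ already with two groups and ample supply. Correcting it is hard for two reasons. Groups overlap, so helping one disturbs others. Supply also runs out at random, so the requesters needed for a correction may no longer be servable.

**Graph.** A bipartite graph $(I,J,E)$ joins supply agents $i\in I$, of integer capacity $b_i\ge1$, to demand types $j\in J$. The protected groups form a collection $\mathcal G$ of nonempty proper subsets of $J$. Group $g$ has a target $\mu_g\in(0,1)$.

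**Arrival process.** Type $j$ arrives on $[0,1]$ by an independent Poisson process of known rate $\lambda_j$, and $\lambda=\sum_j\lambda_j$. Each arrival is immediately and irrevocably rejected or assigned to a neighbor with spare capacity.

**Equity metrics.** Let $X_j(t)$, $X_g(t)$ and $X(t)$ count the people served by time $t$ from type $j$, from group $g$, and overall. Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for a random variable $Y$. The absolute-serving ratio of Xu and Xu, and our *realized gap*, are
$$\mathrm{ASR}=\min_g\frac{\mathbb E X_g(1)}{\lambda\mu_g},\qquad \Gamma=\sup_{t}\max_g\|X_g(t)-\mu_gX(t)\|_2 .$$

**The parameter $\gamma$.** Let $\gamma\ge1$ be the least number for which there are Euclidean vectors $r_j$ of length at most $1$ and $\theta_g$ of length at most $\gamma$ with $\langle\theta_g,r_j\rangle=1\{j\in g\}$. This is the $\gamma_2$ norm of the membership matrix. It equals $1$ for disjoint groups and is at most $\sqrt d$ when each type lies in at most $d$ groups. For the intervals of $n$ age classes it is $\Theta(\log n)$. Matoušek, Nikolov and Talwar (2020) developed its role in discrepancy theory.

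**Other related works.** Ma, Xu and Xu (2022) study group fairness in expectation. Feldman and Molina (2026) place the optimal ratio of weighted online stochastic matching between about $0.70042$ and $0.70131$, also in expectation. Realized representation is studied for committee selection by Do et al. (2021) and for refugee assignment by Freund et al. (2023).

Our methods are closest to online thinning, in which a few samples are rejected to reduce discrepancy. It was introduced for uniform points by Dwivedi et al. (2019); see also Ezeunala, Jha and Jiang (2026). Smirnov and Vershynin (2026) obtain a dimension-free bound for symmetric walks, and Lei (2026) treats two samples. When signs can be chosen freely, Kulkarni, Reis and Rothvoss (2024) obtain dimension-free subgaussian prefix sums. These thinning and signing models have no capacities or matching constraints.

### 1.1 Preliminaries and main contributions

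**Competitive ratio.** A clairvoyant policy sees all arrivals in advance, and OPT is its best ASR. An online policy is $c$-competitive if its ASR is at least $c\cdot\mathrm{OPT}$.

For $y\in\mathbb R^J$ write $y(g)=\sum_{j\in g}y_j$. A *plan* consists of numbers $x_{ij}\ge0$ on the edges with
$$x_j:=\sum_i x_{ij}\le\lambda_j,\qquad \sum_j x_{ij}\le b_i .$$
As a vector, $x$ means $(x_j)_{j\in J}$. The benchmark LP of Xu and Xu maximizes $\min_g x(g)/(\lambda\mu_g)$ over plans. Its value is at least OPT, since the expected assignments of any clairvoyant policy form a plan.

An instance is *consistent* if some optimal plan has $x(g)=\mu_gx(J)$ for all $g$. For example, this holds when the groups partition $J$ and the targets sum to one, because over-served groups can be scaled down.

**Main contributions.** All implicit constants in upper bounds are absolute. Put
$$H_b(t)=\int_0^t\Pr[\mathrm{Pois}(bs)<b]\,ds .$$
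Xu and Xu's ratio is $H_b(1)\ge\max\{1-1/e,\,1-1/\sqrt{2\pi b}\}$, with $b=\min_ib_i$.

**Theorem 1.** *Fix an instance, a plan $x$, an integer $1\le b\le\min_i b_i$, $\varepsilon\in(0,1/2]$ and $p\ge2$. There is an online policy such that, for all $j$, all $g\in\mathcal G\cup\{J\}$ and all $t$,*
$$\mathbb EX_j(t)=(1-\varepsilon)H_b(t)\,x_j,\qquad \|X_g(t)-\mathbb EX_g(t)\|_p=O(bp\gamma/\varepsilon).$$
*For an optimal plan, it is $(1-\varepsilon)H_b(1)$-competitive.*

Thus every group follows its planned share $x(g)/x(J)$ throughout the horizon. The choice $b=1$ is always allowed. On consistent instances it gives ratio $1-1/e-\varepsilon$ with $\Gamma=O(\gamma/\varepsilon)$.

The ratio improves if equity is assessed only at the end. Let $\alpha\approx0.70042$ be the constant of Feldman and Molina.

**Theorem 2.** *Fix an instance, $\varepsilon\in(0,1/2]$ and $p\ge2$. Let $z_j$ be the expected number of type-$j$ requesters served by any given clairvoyant policy. There are an online policy and a number $\alpha'\ge\alpha-\varepsilon$ such that, for all $j$ and all $g\in\mathcal G\cup\{J\}$,*
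$$\mathbb EX_j(1)=\alpha'z_j,\qquad \|X_g(1)-\alpha'z(g)\|_p=O(p\gamma/\varepsilon^4).$$
*For an optimal clairvoyant policy, the online policy is $(\alpha-\varepsilon)$-competitive.*

**Theorem 3.**

*(a) For each $c>1-1/e$, there are consistent instances with two disjoint groups, unit capacities and $\lambda\to\infty$ on which every $c$-competitive online policy has $\Gamma=\Omega_c(\lambda)$.*

*(b) For every group structure $(J,\mathcal G)$ and every $c\in(0,1)$, there is a consistent instance with these groups on which every $c$-competitive online policy has $\Gamma\ge\frac{\gamma}{7}\sqrt{c/(1-c)}$.*

So on consistent instances, $1-1/e$ is the exact threshold for keeping $\Gamma$ independent of the market size. For any fixed positive ratio below it, the optimal worst-case gap is $\Theta(\gamma)$ for every group structure.

**Remarks.**

1. The ratio in Theorem 2 is within $0.001+\varepsilon$ of optimal. Feldman and Molina (2026, Theorem 1.2) give instances with weights on demand types whose best online ratio tends to about $0.70131$. Let $z$ be the expected allocation of a maximum-weight matching, and take singleton groups with $\mu_j=z_j/\lambda$ wherever $z_j>0$. Then $\mathrm{OPT}\ge1$, and an ASR of $c$ would give weighted ratio at least $c$.
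2. Theorem 1 also controls all groups and times at once. Let $N=(|\mathcal G|+1)(\lceil\lambda\rceil+1)$ and $p=\max\{2,\ln N\}$. Apply Markov's inequality on a time grid of spacing $1/\lceil\lambda\rceil$, and use the monotonicity of counts. With probability at least $1-1/N$, every deviation is $O(b\gamma\log N/\varepsilon)$.
3. The policies use exact conditional expectations and unrestricted computation.

## 2 Balancing with small corrections

Fix $p\ge2$. Call a random vector $Y\in\mathbb R^J$ **$K$-small** if
$$\mathbb EY=0\qquad\text{and}\qquad\|Y(g)\|_p\le Kp\gamma\quad\text{for all }g\in\mathcal G\cup\{J\}.$$
The parameters $K$ add under sums and integrals, with no independence required. Conditional expectation preserves smallness. We write $\mathbf 1_j$ for the $j$th basis vector, $|\cdot|_1$ for the $\ell_1$ norm, and $\odot$ for the coordinatewise product.

In the next two lemmas, $(\mathcal F_k)$ is a filtration. The vectors $w_1,\dots,w_n\in\mathbb R^J$ satisfy $|w_k|_1\le1$. They and their number $n$ are $\mathcal F_0$-measurable, with $\mathbb En<\infty$. The rules see the vectors one at a time and do not use $n$.

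**Lemma 1 (control).** *For $\delta\in(0,1]$ there is a rule that computes $u_k\in[-\delta,\delta]$ from $w_1,\dots,w_k$ and $Z_1,\dots,Z_{k-1}$, with the following property. For all martingale differences $Z_k\in[-1,1]$, the sum $\sum_{k\le n}(Z_k-u_k)w_k$ is $O(1/\delta)$-small.*

The law of $Z_k$ may depend on $u_k$. The proof is in Appendix A. We use three consequences.

**Lemma 2 (reweighting).** *Let $\chi_k\in\{0,1\}$ be adapted, with known probabilities $\pi_k=\Pr[\chi_k=1\mid\mathcal F_{k-1}]\ge\pi_0>0$. Let $\beta_k\in[0,2]$ be predictable and let $\delta\in(0,1]$. One can compute $d_k\in[-\delta,\delta]$ online, before seeing $\chi_k$, so that*
$$\sum_{k\le n}\big(\chi_k(\beta_k+d_k)-\pi_k\beta_k\big)w_k\quad\text{is }O\big(1/(\delta\pi_0)\big)\text{-small.}$$

*Proof.* Use Lemma 1 with budget $\delta\pi_0/3$. Set $d_k=-3u_k/\pi_k$ and $Z_k=(\beta_k+d_k)(\chi_k-\pi_k)/3$. The coefficient of $w_k$ is then $3(Z_k-u_k)$. ∎

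**Lemma 3 (rounding).** *Given a fixed sequence of types $j_k$ and weights $W_k\in[0,1]$, one can choose $\hat W_k\in\{0,1\}$ online so that every prefix sum $\sum_k(\hat W_k-W_k)\mathbf 1_{j_k}$ is $O(1)$-small.*

*Proof.* First build a *signer*. Run Lemma 1 with budget $1/2$, draw $\sigma_k=\pm1$ with conditional mean $-2u_k$, and set $Z_k=\sigma_k/2+u_k$. Then $\sum_k\sigma_kw_k$ is $O(1)$-small.

Now round one binary digit at a time, as in Lovász, Spencer and Vesztergombi (1986). Round $W_k$ independently and without bias to an adjacent multiple of $2^{-k}$; the total error is at most $1$. Then, for $\ell=k,\dots,1$, if the current value is an odd multiple of $2^{-\ell}$, add $\pm2^{-\ell}$ using a separate signer for digit $\ell$. Given the initial rounding and the finer digits, the list sent to that signer is fixed. Its error is therefore $O(2^{-\ell})$-small. Sum over $\ell$. ∎

**Lemma 4 (replacing a martingale by a small drift).** *Consider a point process of bounded intensity in a filtration $(\mathcal H_t)$. Its events carry marks $\Delta\in\mathbb R^J_{\ge0}$ with $|\Delta|_1\le L$. Suppose that*
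$$M(t)=\sum_{\text{events up to }t}\Delta-\int_0^tm(s)\,ds$$
*is a martingale, where $m$ is predictable, observed online, and satisfies $m_j\le Kx_j$. For $0<\delta\le K$, one can compute $u(s)\in[-\delta,\delta]^J$ online so that $M(t)-\int_0^tx\odot u(s)\,ds$ is $O(LK/\delta)$-small for each $t$.*

*Proof.* Ignore types with $x_j=0$. Let each event produce at most one *real tick*, of type $j$ with probability $\Delta_j/L$. Put $\Lambda_j=2Kx_j/L$, and add *ghost ticks* of type $j$ at rate $\pi_j(s)\Lambda_j$, where
$$\pi_j(s)=1-\frac{m_j(s)}{L\Lambda_j}\ge\frac12 .$$
The merged ticks have constant intensities $\Lambda_j$. By Watanabe's characterization (see Brémaud 1981), they are independent Poisson processes whose future is independent of the whole past.

Condition on all tick times and types, and on the history strictly before a type-$j$ tick at time $s$. That tick is still a ghost with probability $\pi_j(s)$. So Lemma 2 applies with $\chi$ indicating a ghost, $\beta=1/\pi$, $w=\mathbf 1_j$ and budget $\delta/(2K)$. It shows that
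$$\sum_{\text{real ticks}}\mathbf 1_j-\sum_{\text{ghost ticks}}\Big(\frac1{\pi_j(s)}-1+d_j(s)\Big)\mathbf 1_j,\tag{1}$$
summed up to time $t$, is $O(K/\delta)$-small. Here $d_j(s)$ is the predictable correction that a type-$j$ tick at time $s$ would receive.

Multiply (1) by $L$ and take the expectation given $\mathcal H_1$. The first sum becomes $\sum\Delta$. Coordinate $j$ of the second becomes
$$\int_0^t\big(m_j(s)+2Kx_j\pi_j(s)\,\mathbb E[d_j(s)\mid\mathcal H_1]\big)\,ds .$$
Set $u_j(s)=2K\pi_j(s)\mathbb E[d_j(s)\mid\mathcal H_1]$. Since $d_j(s)$ depends only on the past and on independent coins, $u_j(s)$ depends only on the past. ∎

## 3 An LP-based policy for equity at all times

Lemma 4 turns noise into a small drift, which must then be offset by serving actual people. We do this with a random reserve of the supply. The reserve makes noise of its own, which a second and smaller reserve offsets, and so on. Simulating every stage on the whole market keeps the stages independent of the choice of reserves.

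**Blocks and requests.** Split each supply agent into *blocks* with capacities in $[b,2b-1]$, dividing the plan proportionally. From now on $i$ denotes a block. Send a type-$j$ arrival to block $i$ with probability $x_{ij}/\lambda_j$, as Xu and Xu do. The resulting *request process* consists of independent Poisson processes of rates $x_{ij}$.

The first $b_i$ requests at block $i$ are *eligible*. Only eligible requests will be served, so capacities are respected. Let $O_i(t)$ indicate that fewer than $b_i$ requests reached $i$ strictly before $t$, and put $\rho(t)=\Pr[\mathrm{Pois}(bt)<b]$.

**Lemma 5.** *For $t\in[0,1]$, we have $\mathbb EO_i(t)\ge\rho(t)\ge1/3$.*

*Proof.* It suffices to show that $\Pr[\mathrm{Pois}(kt)<k]$ is nondecreasing in $k$, since its value at $k=1$ is $e^{-t}$. The increment from $k$ to $k+1$ equals
$$\Pr[\mathrm{Pois}(kt)=k]\,\Big(1-t\int_0^1e^{-tv}(1+v/k)^k\,dv\Big).$$
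The bracket is at least $1-te^{1-t}\ge0$. ∎

For weights $a$ on requests, let $\mathbf a(t)\in\mathbb R^J$ be the total weight of each type up to time $t$. We use the same boldface convention for other weights and for the counts $X_j(t)$.

**Lemma 6 (following a profile).** *Let $\varphi(t)\in[0,A]^J$ be revealed online and independent of the request process. Let $0<\delta\le1/3$ and $0<\delta'\le A$. One can choose, online, weights $a\in[0,(1+\delta)A]$ on eligible requests and a drift $u(t)\in[-\delta',\delta']^J$ so that, for each $t$,*
$$\mathbf a(t)-\int_0^tx\odot(\rho\varphi+u)\,ds\quad\text{is }O\big(bA/\delta+A^2/\delta'\big)\text{-small.}$$

*Proof.* Condition on $\varphi$. At each fixed time $s$, the variables $O_i(s)$ are independent. Apply Lemma 2 to the blocks in a fixed order, with budget $\delta$ and
$$\chi_i=O_i(s),\qquad\beta_i=\frac{\rho(s)}{\mathbb EO_i(s)}\in[1/3,1],\qquad w_i=\frac1{2bA}\sum_jx_{ij}\varphi_j(s)\mathbf 1_j .$$
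Put $\omega_i(s)=\beta_i+d_i\in[0,1+\delta]$. Give an eligible request on edge $(i,j)$ at time $s$ the weight $\varphi_j(s)\omega_i(s)$. Weight of type $j$ then accrues at the predictable rate
$$m_j(s)=\varphi_j(s)\sum_ix_{ij}O_i(s)\omega_i(s)\le2Ax_j .$$
Lemma 2 says that $m(s)-\rho(s)\,x\odot\varphi(s)$ is $O(bA/\delta)$-small, so its integral is too. Finally, apply Lemma 4 to $\mathbf a(t)-\int_0^tm$, with $L=K=2A$ and budget $\delta'$. ∎

**Lemma 7 (moving weight to a random set of blocks).** *Consider a stream of requests with weights $a\in[0,A]$, at most $2b$ per block. Mark each block with probability $f$, independently of the other blocks and of the weighted stream. For $\delta\in(0,1]$, one can choose weights $W\in[0,(1+\delta)A/f]$ online, vanishing at unmarked blocks, so that each $\mathbf W(t)-\mathbf a(t)$ is $O(bA/(\delta f^2))$-small.*

*Proof.* Condition on the stream. For each $r\le2b$, list in time order the requests that are $r$th at their block. Their marks $\chi$ are independent. Apply Lemma 2 to this list with $\beta=1$, $\pi=f$ and $w=(a/A)\mathbf 1_j$. Set $W=\chi a(1+d)/f$, and sum over $r$. ∎

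**The reserve.** Fix $\nu\in(0,1/4]$. Give each block an independent *level*, equal to $k\ge1$ with probability $f_k=\nu2^{-k}$ and to $0$ with probability $1-\nu$.

Let $P^k$ consist of the real requests at blocks of level $k$, together with independently simulated requests at all other blocks. Given the levels, $P^0,P^1,\dots$ are independent copies of the request process. Hence they are also independent of the levels.

**Lemma 8 (the reserve offsets any small drift).** *Let $u^0(t)\in[-\nu/24,\nu/24]^J$ be revealed online and independent of the levels together with $P^1,P^2,\dots$. One can choose, online, weights $W^{\rm res}\in[0,1]$ on the real eligible requests at positive levels so that, for each $t$,*
$$\mathbf W^{\rm res}(t)-\frac\nu7H_b(t)\,x+\int_0^tx\odot u^0\,ds\quad\text{is }O(b/\nu)\text{-small.}$$

*Proof.* Let $c_k=\nu8^{-k}$, so that $|u_j^0|\le c_1/3$. Suppose $u^{k-1}$ has been built from $u^0,P^1,\dots,P^{k-1}$, with $|u_j^{k-1}|\le c_k/3$. By Lemma 5,
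$$\varphi^k_j=c_k-u_j^{k-1}/\rho\in[0,2c_k].$$
This profile is independent of $P^k$. Apply Lemma 6 to $P^k$ with $A=2c_k$, $\delta=1/3$ and $\delta'=c_{k+1}/3$. It yields the next drift $u^k$ and weights $a^k\le3c_k$, with an $O(bc_k)$-small error.

These weights are independent of the levels. Lemma 7 with $\delta=1/3$ moves them to the blocks of level $k$, where $P^k$ is real. The new weights satisfy $W^k\le4c_k/f_k\le1$, and the added error is $O(bc_k/f_k^2)$-small. Therefore
$$\mathbf W^k(t)-c_kH_b(t)\,x-\int_0^tx\odot(u^k-u^{k-1})\,ds\quad\text{is }O(b2^{-k}/\nu)\text{-small.}$$
Sum over $k\ge1$. The drifts telescope, $u^k\to0$ uniformly, and $\sum_kc_k=\nu/7$. Bounded convergence justifies the limit, since the total real weight is at most the total capacity. ∎

> **Algorithm 1: LP-based sampling with reserves.**
>
> **Offline phase.** Form the blocks and draw their levels with $\nu=7\varepsilon/20$.
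>
> **Online phase.** Run the following steps concurrently.
> 1. Apply Lemma 6 to $P^0$ with $\varphi\equiv A=1-3\nu$, $\delta=\nu$ and $\delta'=\nu/24$. Obtain weights $a^0$ and a drift $u^0$.
> 2. Move $a^0$ to the level-$0$ blocks by Lemma 7, with $\delta=\nu$. Call the new weights $W^0$.
> 3. Feed $u^0$ to the reserve of Lemma 8.
> 4. Round the weights of all real eligible requests by Lemma 3. Serve those rounded to $1$.

*Proof of Theorem 1.* The weights in Step 2 are at most $(1+\nu)^2(1-3\nu)/(1-\nu)\le1$. By Lemmas 6 and 7,
$$\mathbf W^0(t)-(1-3\nu)H_b(t)\,x-\int_0^tx\odot u^0\,ds$$
is $O(b/\nu)$-small. The drift $u^0$ depends only on $P^0$, so Lemma 8 applies. Adding its conclusion cancels the drift.

No weight depends on the outcome of Step 4. Thus Lemma 3 applies conditionally on all requests and weights. Since $1-3\nu+\nu/7=1-\varepsilon$, the vector $\mathbf X(t)-(1-\varepsilon)H_b(t)x$ is $O(b/\varepsilon)$-small. This gives both the mean and the moment bound. The ratio follows because the LP value is at least OPT. ∎

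## 4 A special case: equity at the end of the horizon

Split the supply into unit blocks, and let $z_{ij}$ be the expected assignments of the given clairvoyant policy. We use the following result, stated in elapsed time and for zero-one weights.

**Fact** (Feldman and Molina 2026, Theorem 1.1 and the policy in their Section 3). *There is a measurable $h:[0,1]\to[0,4]$ with $\exp(-\int_0^1h)=1-\alpha$ and the following property. Let blocks depart independently at hazard rate $h(t)$, and let $D_t$ be the set remaining at time $t$. Let $r_{t,D}(T)$ be the maximum flow from the types in $T$, with supplies $\lambda_j$, to the blocks in $D$, with capacities $h(t)$. Then, for every $T\subseteq J$,*
$$\int_0^1\mathbb E\,r_{t,D_t}(T)\,dt\ \ge\ \alpha\,\mathbb E[\text{size of a maximum matching of the arrivals with types in }T].\tag{2}$$

The right side is at least $\alpha z(T)$. Call $y\in\mathbb R^J$ *routable* at $(t,D)$ if it is the vector of type totals of such a flow.

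Flows now depend on the entire remaining set, so each departure affects the future service of other types. To use Lemma 4, we need flows for which this influence is bounded type by type. Define
$$\mathcal L\psi(D)=\sum_{i\in D}\big(\psi(D)-\psi(D\setminus i)\big).$$
Then $\mathcal T_s=e^{-s\mathcal L}$ averages $\psi$ over the random subset that keeps each block with probability $e^{-s}$.

**Lemma 9 (stable flows).** *For $\nu\in(0,1/4]$ there are routable vectors $y(t,D)$ such that:*

1. *$\int_0^1\mathbb E\,y(t,D_t)\,dt=(1-\nu)^2\alpha z$;*
2. *$y(t,D)-y(t,D\setminus i)$ is nonnegative and has $\ell_1$ norm at most $4$;*
3. *$y\le8z/\nu$ and $\mathcal Ly\le8z/\nu^2$ coordinatewise.*

*Proof.* Each $r_{t,D}$ is a polymatroid rank function, as is any average of such functions. For an ordering of $J$, the *greedy vector* of $r$ lists the successive marginal values of $r$. By Edmonds (1970), if $v\ge0$ and $v(T)\le r(T)$ for all $T$, then $v=\Phi(r)$ for a map $\Phi$ of the following form: average the greedy vectors over a fixed distribution of orderings, then multiply each coordinate by a fixed factor in $[0,1]$. Such a map is linear in $r$, and $\Phi(r_{t,D})$ is routable.

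*Capping the supplies.* By (2) and this observation, there are flows $f(t,D)$ whose means $\bar f_{ij}=\int_0^1\mathbb Ef_{ij}(t,D_t)\,dt$ satisfy $\sum_i\bar f_{ij}=\alpha z_j$. Call $j$ *abundant* if $\lambda_j>8z_j/\nu$. Let $F_i(t,D)$ be the flow from abundant types into $i$, with mean $\bar F_i$. For abundant $j$, replace $f_{ij}$ by
$$\bar f_{ij}\,\frac{F_i(t,D)}{\bar F_i}\quad\text{if }\bar F_i\ge\nu/2,\qquad\qquad\bar f_{ij}\,\frac{h(t)1\{i\in D\}}{\alpha}\quad\text{otherwise.}$$
All means are preserved, because a block departs by time $1$ with probability $\alpha$. Each block now carries at most $(1+\nu)h(t)$. Each replaced flow is at most $8\bar f_{ij}/\nu$.

After multiplication by $1-\nu$, these flows are feasible for the supplies $\lambda_j'=\min\{\lambda_j,8z_j/\nu\}$. Hence the rank functions $r'$ for these supplies satisfy
$$\int_0^1\mathbb E\,r'_{t,D_t}(T)\,dt\ge(1-\nu)\alpha z(T).$$

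*Monotonicity.* Greedy vectors are nondecreasing in $D$. This is the complementarity of the two sides of an assignment market (Shapley 1962), and we check it directly. By max-flow min-cut,
$$r'_{t,D}(T)=\min_{U\subseteq T}\big\{\lambda'(T\setminus U)+h(t)\,|N(U)\cap D|\big\},$$
where $N(U)$ is the neighborhood of $U$. Take $T\subseteq\tilde T$ and $D\subseteq\tilde D$. Let $U$ be a minimizer for $(\tilde D,\tilde T)$ and $U'$ a minimizer for $(D,T)$. Using $U\cup U'$ for $(D,\tilde T)$ and $U\cap U'$ for $(\tilde D,T)$, and comparing block by block, gives
$$r'_{t,D}(\tilde T)+r'_{t,\tilde D}(T)\le r'_{t,\tilde D}(\tilde T)+r'_{t,D}(T).$$
This is the claimed monotonicity. The coordinates of a greedy vector sum to $r'_{t,D}(J)$, which drops by at most $4$ when one block is deleted.

*Smoothing.* Let $\bar r=\nu^{-1}\int_0^\nu\mathcal T_sr'\,ds$. Restricting a flow to the kept blocks shows that $\bar r\ge(1-\nu)r'$. So we may choose $\Phi$ that maps $\int_0^1\mathbb E\,\bar r_{t,D_t}\,dt$ to $(1-\nu)^2\alpha z$. Set
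$$y^0(t,D)=\Phi(r'_{t,D}),\qquad y=\nu^{-1}\int_0^\nu\mathcal T_sy^0\,ds .$$
Then $y$ is routable. Property 1 follows from linearity, and Property 2 passes from greedy vectors to $y$. Finally, $y\le\lambda'$ and $\mathcal Ly=(y^0-\mathcal T_\nu y^0)/\nu\le\lambda'/\nu$. ∎

> **Algorithm 2: stable flows with reserves.**
>
> **Offline phase.** Draw levels with $\nu=\varepsilon/4$. Fix flows $f(t,D)$ that route the vectors of Lemma 9. Let $x_{ij}=\nu z_{ij}$ and $b=1$.
>
> **Online phase.** Send each arrival to the *main stream* with probability $1-\nu$, and otherwise to the *reserve stream*.
> 1. Maintain a set $D$, initially containing all blocks regardless of level. Tentatively assign a main-stream arrival of type $j$ to $i$ with probability $f_{ij}(t,D)/\lambda_j$, and then delete $i$ from $D$. Also delete each $i\in D$ at rate $h(t)-(1-\nu)\sum_jf_{ij}(t,D)$.
> 2. Give each tentative assignment the weight $a=(1-\nu)^2$. Move these weights to the level-$0$ blocks by Lemma 7, with $\delta=\nu$.
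> 3. Send a reserve-stream arrival of type $j$ to $i$ with probability $z_{ij}/\lambda_j$. Run Lemma 8 on these requests, with the drift $u^0$ defined below.
> 4. Round the weights from Steps 2 and 3 by Lemma 3, and serve accordingly.

*Proof of Theorem 2.* The weights in Step 2 are at most $(1+\nu)a/(1-\nu)\le1$. Level-$0$ blocks are used only in Step 2 and the other blocks only in Step 3, each at most once. So the policy is feasible. The reserve requests have rates $x_{ij}$, as Lemma 8 requires.

As in Feldman and Molina's policy, each block leaves $D$ at total rate $h(t)$, so $D$ evolves as $D_t$. Let $\mathbf N(t)$ count tentative assignments by type. Then $\mathbb E\mathbf N(1)=(1-\nu)^3\alpha z$. Define
$$V(s,D)=\mathbb E\Big[\int_s^1y(t,D_t)\,dt\ \Big|\ D_s=D\Big]$$
and the two martingales
$$M^1(s)=\mathbf N(s)-(1-\nu)\int_0^sy(t,D_t)\,dt,$$
$$M^2(s)=V(0,D_0)-V(s,D_s)-\int_0^sy(t,D_t)\,dt .$$
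They satisfy
$$\mathbf N(1)-\mathbb E\mathbf N(1)=M^1(1)-(1-\nu)M^2(1).\tag{3}$$

The marks of $M^1$ are basis vectors, and its rate is at most $8z/\nu$.

When $i$ departs, $M^2$ jumps by $\Delta=V(s,D)-V(s,D\setminus i)$. By Property 2, $\Delta\ge0$ and $|\Delta|_1\le4$. Between jumps $M^2$ is absolutely continuous, so it equals the compensated sum of its jumps, with rate $m=h\,\mathcal LV$. Now $V(s,\cdot)$ is a time integral of functions $\mathcal T_vy(t,\cdot)$, and $\mathcal L$ commutes with $\mathcal T_v$. Property 3 therefore gives
$$m\le32z/\nu^2=32\nu^{-3}x .$$

Apply Lemma 4 to both martingales with $L=4$, $K=32\nu^{-3}$ and $\delta=\nu/48$. Call the drifts $u'$ and $u''$, and put $u^0=a\,(u'-(1-\nu)u'')$. By (3),
$$a\mathbf N(1)-(1-\nu)^5\alpha z-\int_0^1x\odot u^0\,ds\quad\text{is }O(\nu^{-4})\text{-small.}$$

We have $|u^0_j|\le\nu/24$. Step 1, and hence $u^0$, is independent of the levels and of the reserve's processes. So Lemmas 7 and 8 apply, and the drift cancels. After Lemma 3, the vector $\mathbf X(1)-\alpha'z$ is $O(\nu^{-4})$-small, where
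$$\alpha'=(1-\nu)^5\alpha+\nu^2H_1(1)/7\ \ge\ \alpha-\varepsilon .\qquad∎$$

## 5 Conclusion and future directions

With known Poisson rates, realized group counts can follow a plan up to an error that is independent of the market size. When shares must hold at all times, the optimal ratio is $1-1/e$ and the optimal error is governed by $\gamma$. When they must hold only at the end, nearly the best ratio available in expectation remains attainable. We leave open the best dependence on $\varepsilon$ and $b$, the right group parameter for final counts, and efficient implementations.

## Appendix A. Proof of Lemma 1

Write $|\cdot|$ for Euclidean length. Replacing $r_j$ by $(r_j,1)/\sqrt2$ lets us represent $J$ as one more group, with all $|\theta_g|\le\sqrt2\gamma$. Put $v_t=\sum_j(w_t)_jr_j$. Then $|v_t|\le1$ and $w_t(g)=\langle\theta_g,v_t\rangle$. Condition on $\mathcal F_0$ throughout.

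We first treat Gaussian noise with a cascade of linear filters. Each filter uses inner-product feedback, as in the self-balancing walk (Alweiss, Liu and Sawhney 2021). Inequality (4) is the energy bound for least-mean-squares filters (Hassibi, Sayed and Kailath 1996). Passing a clipped excess to the next stage resembles the iterated truncation of Lyubarskii and Vershynin (2010).

**One filter.** For $\eta\in(0,1]$ and an input $\xi\in\mathbb R^n$, set
$$y_0=0,\qquad c_t=\eta\langle v_t,y_{t-1}\rangle,\qquad y_t=y_{t-1}+(\xi_t-c_t)v_t .$$
We have
$$\eta|y_t|^2-\eta|y_{t-1}|^2\le2c_t(\xi_t-c_t)+(\xi_t-c_t)^2=\xi_t^2-c_t^2 .$$
Hence, for every $t$,
$$\eta|y_t|^2+\sum_{s\le t}c_s^2\le|\xi|^2.\tag{4}$$
So the linear maps $\xi\mapsto c$, $\xi\mapsto y_n$ and $\xi\mapsto c_t$ have norms at most $1$, $\eta^{-1/2}$ and $\eta^{1/2}$, respectively.

**The cascade.** Let $\xi^0=\xi$ be standard Gaussian. For $k\ge1$ put
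$$\delta_k=2^{-k}\delta,\qquad\eta_k=8^{-k}\delta^2/p .$$
Run the filter with parameter $\eta_k$ on $\xi^{k-1}$, obtaining $y^k$ and $c^k$. Let $U^k_t$ be $c^k_t$ clipped to $[-\delta_k,\delta_k]$, and set $\xi^k_t=c^k_t-U_t^k$.

The total $U_t=\sum_kU^k_t$ lies in $[-\delta,\delta]$ and depends only on $\xi_1,\dots,\xi_{t-1}$ and $v_1,\dots,v_t$. By induction, $c^k_t=0$ for $t\le k$. Telescoping therefore gives
$$\sum_{t\le n}(\xi_t-U_t)v_t=\sum_{k=1}^ny^k_n .\tag{5}$$

All these quantities are odd functions of $\xi$, so they have mean zero. The map $\xi\mapsto\xi^k$ is $1$-Lipschitz, and $c^k_t$ is $\sqrt{\eta_k}$-Lipschitz. Gaussian concentration yields
$$\Pr[|c_t^k|\ge\delta_k]\le2\exp(-2^{k-1}p).\tag{6}$$

We use the Maurey–Pisier inequality (Pisier 1986): for Lipschitz $F$ and $p\ge2$,
$$\|F(\xi)-\mathbb EF(\xi)\|_p\le\frac\pi2\sqrt p\,\big\||\nabla F(\xi)|\big\|_p .$$
Fix a unit vector $\theta$ and let $F_k=\langle\theta,y_n^k\rangle$. Then $\|F_1\|_p=O(p/\delta)$.

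For $k\ge1$, we have $F_{k+1}=\langle\ell,\xi^k\rangle$ for a deterministic vector $\ell$ with $|\ell|\le\eta_{k+1}^{-1/2}$. The coordinate $\xi^k_t$ vanishes near any point where $|c_t^k|<\delta_k$. Thus, almost everywhere,
$$|\nabla F_{k+1}|^2\le\sum_t\ell_t^2\,1\{|c^k_t|\ge\delta_k\}.$$
Jensen's inequality and (6) give $\mathbb E|\nabla F_{k+1}|^p\le2|\ell|^p\exp(-2^{k-1}p)$. Consequently,
$$\|F_{k+1}\|_p=O\big(8^{k/2}e^{-2^{k-1}}\,p/\delta\big).$$
These bounds are summable. So the inner product of (5) with $\theta$ has $L^p$ norm $O(p/\delta)$.

**Martingale noise.** Let $\kappa=\sqrt{2/\pi}$. Given $Z$, draw independent signs $\sigma_t$ with means $Z_t$. Put $\xi_t=\sigma_t|G_t|$, where the $G_t$ are fresh independent standard Gaussians. For every nonempty index set $S$,
$$\mathbb E\prod_{t\in S}\sigma_t=\mathbb E\prod_{t\in S}Z_t=0 .$$
Hence the signs are independent and fair, and $\xi$ is standard Gaussian. Also, $\mathbb E[\xi_t\mid Z]=\kappa Z_t$.

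Run the cascade with budget $\kappa\delta$, and define $u_t=\kappa^{-1}\mathbb E[U_t\mid Z]$. This is a fixed function of $w_1,\dots,w_t$ and $Z_1,\dots,Z_{t-1}$, with $|u_t|\le\delta$ and $\mathbb Eu_t=0$. Moreover,
$$\sum_t(Z_t-u_t)v_t=\kappa^{-1}\,\mathbb E\Big[\sum_t(\xi_t-U_t)v_t\ \Big|\ Z\Big].$$
Take the inner product with $\theta_g$ and apply Jensen's inequality. ∎

## Appendix B. Proof of Theorem 3

**Part (a).** We adapt the example of Xu and Xu. Choose $\delta\in(0,1)$ with $c(1-\delta)>1-1/e$. Take $n$ unit supply agents. Each has a private type of rate $\delta$, and all are adjacent to a common type of rate $(1-\delta)n$. The private types form a group $g$ with target $\delta$. The common type forms a group with target $1-\delta$.

Here $\lambda=n$, and the plan that serves all demand shows consistency. A clairvoyant policy can serve private requests first and use the remaining supply for the common type. Its ASR tends to $(1-e^{-\delta})/\delta$, so $\mathrm{OPT}\ge1-\delta$ for large $n$.

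For an online policy, let $\psi(t)=\mathbb EX_g(t)/(\delta n)$. A private request needs its own supply agent to be free, and $\mathbb EX_g(t)\le\delta\,\mathbb EX(t)+\Gamma$. So, almost everywhere,
$$\psi'(t)\le1-\frac{\mathbb EX(t)}n\le1+\frac\Gamma{\delta n}-\psi(t).$$
It follows that
$$c(1-\delta)\le\mathrm{ASR}\le\psi(1)\le(1-1/e)\Big(1+\frac{\Gamma}{\delta n}\Big),$$
which forces $\Gamma=\Omega_c(n)$.

**Part (b).** For probability vectors $\omega$ on $\mathcal G$ and $q$ on $J$, define
$$v_j=\big(\sqrt{\omega_g}\,(1\{j\in g\}-q(g))\big)_{g\in\mathcal G},\qquad\Sigma=\sum_jq_jv_jv_j^\top .$$
Choose $\omega$ and $q$ to maximize $\tau=\operatorname{tr}\Sigma^{1/2}$.

By the dual formula for $\gamma_2$ (Lee, Shraibman and Špalek 2008), $\gamma$ is the maximum, over $\omega$ and $q$, of the trace norm of the matrix $(\sqrt{\omega_gq_j}\,1\{j\in g\})$. Centering subtracts a rank-one matrix of trace norm at most $1$, so $\tau\ge\gamma-1$. Using one group, with one type inside it and one outside, gives $\tau\ge1/2$. Hence $\tau\ge\gamma/3$.

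Let $M$ be the pseudoinverse of $\Sigma^{1/2}$. While the support of $q$ stays fixed, so does the range of $\Sigma$. The derivative of $\tau$ in the direction $\mathbf 1_j-q$, for $j$ in the support, is $(v_j^\top Mv_j-\tau)/2$, and it must vanish. Thus $v_j^\top Mv_j=\tau$ on the support. Also, $M\Sigma M$ is a projection.

Perturb $q$ slightly so that it has full support. Update $v_j$ and $\Sigma$, but keep $M$ and $\tau$. Then
$$\sum_jq_j\,|v_j^\top Mv_j-\tau|=o(1),\qquad\|M\Sigma M\|_{\rm op}\le1+o(1).\tag{7}$$
Here and below, $o(1)$ terms are made arbitrarily small by choosing first the perturbation and then a large $\lambda$.

Take one supply agent of capacity $\lceil\lambda\rceil$, adjacent to all types. Set $\lambda_j=\lambda q_j$ and $\mu_g=q(g)$. This instance is consistent, and $\mathrm{OPT}=1-o(1)$.

Suppose a $c$-competitive policy has $\Gamma<\frac\gamma7\sqrt{c/(1-c)}$. Let $c'=\mathbb EX(1)/\lambda$. Since $\mu_g\mathbb EX(1)\ge\mathbb EX_g(1)-\Gamma$, we have $c'\ge c-o(1)$. The vector $y(t)=\sum_jX_j(t)v_j$ satisfies
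$$\mathbb E|y(t)|^2=\sum_g\omega_g\|X_g(t)-\mu_gX(t)\|_2^2\le\Gamma^2 .$$

Let $\zeta\in[0,1]$ be the conditional probability of serving a type-$j$ arrival at time $t$, given the past. Write $\bar{\mathbb E}$ for the average over a uniform time $t$, an independent type $j\sim q$, and the past. Then $\bar{\mathbb E}\zeta=c'$, so $\zeta$ has variance at most $c'(1-c')$. Summing the expected increments of $y^\top My$ gives
$$\bar{\mathbb E}\big[\zeta\,(v_j^\top Mv_j+2y^\top Mv_j)\big]=\frac{\mathbb E\,y(1)^\top My(1)}\lambda=o(1).$$
The variable $y^\top Mv_j$ has mean zero and, by (7), second moment at most $(1+o(1))\Gamma^2$. By (7) and Cauchy–Schwarz,
$$c'\tau\le2\Gamma\sqrt{c'(1-c')}+o(1).$$
Dividing by $c'$ yields $\tau\le2\gamma/7+o(1)$, which contradicts $\tau\ge\gamma/3$. ∎
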